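\documentclass[a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\DeclareMathOperator{\Risk}{Risk}
\DeclareMathOperator{\Ldim}{Ldim}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\osc}{osc}

\title{Doubly Logarithmic Generalization Bounds for\\ Robust Learning Against Restricted Adversaries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the zero-sum game of adversarially robust learning, with $k$ possible corruptions per input, when the adversary is confined to an arbitrary set of policies. This covers adversaries with bounded computation, a global budget, or one perturbation shared by all inputs. The learner can run the adversary's best response on its training examples, and competes with the best mixture of hypotheses.

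We show that $\tilde O\big(d(\log\log k)^3/\epsilon^2\big)$ examples suffice for every class of VC dimension $d$ and every set of policies, however complex. The dependence on $k$ is exponentially better than the $\log k$ given by online-to-batch conversion. It is optimal up to the exponent: $\Omega(d\log\log k/\log\log\log k)$ examples can be necessary for constant $\epsilon$.

Recent work removes the dependence on $k$ for all VC classes when the adversary is unrestricted. For restricted adversaries, we prove that it can be removed if and only if the class has finite Littlestone dimension.
\end{abstract}

\section{Introduction}

We study classification when test inputs are corrupted by an adversary. Feige, Mansour and Schapire \cite{FMS} and Attias, Kontorovich and Mansour \cite{AKM} describe this problem as a zero-sum game. The learner plays a mixture of hypotheses from a class $\cH$. The adversary plays a policy, which sends each input to one of its $k$ possible corruptions. The central question in \cite{AKM} is how many examples are needed to approach the value of this game, and how that number depends on $k$.

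In that game all policies are allowed, so the adversary finds the worst corruption of each input separately. Many adversaries cannot do so. They may be limited to small circuits, to a total budget of distortion, or to a single perturbation for all inputs. Such a restriction can lower the value of the game from $1/2$ to almost $0$, and then a guarantee against the unrestricted adversary says nothing. We therefore let the adversary choose from an \emph{arbitrary} set $\Pi$ of policies. The learner accesses $\Pi$ as in adversarial training: it submits any predictor and sees how the adversary's best response corrupts the training examples.

The difficulty is that a response that is best on average need not be best on a given example. The loss on one example can thus be an arbitrary function of the submitted predictor, and neither uniform convergence nor convexity of the empirical risk is available. The standard remedy is online learning with a fresh example in each round. Run on a finite cover of a class of VC dimension $d$, it takes about $d\log k/\epsilon^2$ examples. We show that the true dependence on $k$ is $(\log\log k)^{\Theta(1)}$.

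The upper bound rests on a compression lemma. Draw the learning problem from a prior, and let $Q$ be a good mixture for it. We construct an almost equally good mixture whose \emph{entire} entropy is at most $\tilde O(d/\beta^2)$ times the information that \emph{one} example carries about $Q$, at a cost of $2\beta$ in risk. Among $M$ examples, one adds at most a $1/M$ fraction of the entropy of $Q$ to what is already known. So each block of $\tilde O(d/\beta^2)$ examples lets us replace the target by one with half the entropy. The initial entropy is polynomial in $\log k$, and about $\log\log k$ blocks exhaust it.

\subsection{Recent Work: Montasser \cite{M26}, Hanneke and Shaeiri \cite{HS26}}

Montasser, Hanneke and Srebro \cite{MHS19} proved that VC classes are robustly learnable for all corruption sets, under the zero-one robust loss. Montasser \cite{M26} and Hanneke and Shaeiri \cite{HS26} recently used bagging to obtain bounds linear in $d$. The agnostic bound of \cite{HS26} is $O((d+\log(1/\delta))/\epsilon^2)$, as in ordinary PAC learning. These results concern the unrestricted adversary. Our lower bound shows that they have no analogue for restricted adversaries, even for thresholds on a line. We use their technique in a preliminary step, to pass to a finite class (Lemma~\ref{lem:bag}).

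\subsection{Main Results}

The table lists sample sizes for excess risk $\epsilon$, in expectation or with constant confidence. The notation $\tilde O$ hides factors polylogarithmic in $1/\epsilon$ and in the other quantities displayed. In particular, in our upper bound it hides only powers of $\log d$, $\log(1/\epsilon)$ and $\log\log\log k$.

\begin{center}
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|l|c||l|}
\hline
\textsc{Adversary} & \textsc{Sample complexity} & \textsc{Reference}\\
\hline\hline
Unrestricted, mixtures & $\tilde O(kd/\epsilon^2)$ & \cite{AKM}\\
Unrestricted, zero-one loss & $O(d/\epsilon^2)$ & \cite{HS26}\\
\hline
Restricted & $\tilde O(\Ldim(\cH)/\epsilon^2)$ & Online-to-batch, via \cite{BPS}\\
Restricted & $\tilde O\big(d(\log\log k)^3/\epsilon^2\big)$ & Theorem~\ref{thm:upper}\\
Restricted & $\Omega\big(\frac{d\log\log k}{\epsilon\log\log\log k}\big)$ & Corollary~\ref{cor:sum}\\
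Restricted & independent of $k$ iff $\Ldim(\cH)<\infty$ & Corollary~\ref{cor:char}\\
\hline
\end{tabular}
\end{center}

The upper bound also covers approximate best responses and multiclass classification. The lower bounds hold for improper learners that know $\Pi$ and the best response in full.

Three questions remain open. The exponent of $\log\log k$ lies between $1$ and $3$. Our learner is obtained from the minimax theorem, and we do not bound its running time or its number of calls to the adversary. Finally, when the response is only $\alpha$-optimal, our doubly logarithmic bound loses $O(\alpha\log(d\log k/\epsilon))$ in risk, and we do not know whether $O(\alpha)$ is possible.

\subsection{Other Related Work}

The closest model is that of Montasser, Hanneke and Srebro \cite{MHS21}, who study learning from an attack oracle. They show that Littlestone classes can be learned against an imperfect attacker in the realizable case, and they use thresholds to bound the number of \emph{oracle calls} from below. We allow unlimited calls and bound the number of \emph{examples}. Montasser, Shao and Abbe \cite{MSA} minimize the worst risk over a family of transformations, with bounds that depend on the VC dimension of $\cH$ composed with that family. Our bound involves no complexity measure of $\Pi$. Adversaries with bounded computation or few queries appear in \cite{GJMM,APU}.

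Reusing a sample across many rounds is the subject of adaptive data analysis \cite{DFHPRR,BNSSSU}, whose general methods pay the square root of the number of rounds. Private learning is another problem with i.i.d.\ data that requires finite Littlestone dimension \cite{ALMM}.

Comparing regret with information gain is an idea of Russo and Van Roy \cite{RV}, and Dong and Van Roy \cite{DV} apply it to a compressed target. Mutual information was combined with chaining by Asadi, Abbe and Verd\'u \cite{AAV}. The depth-dependent bonus in our lower bound follows the hard functions of Nemirovski and Yudin \cite{NY}.

\section{Model}

Let $\X$ and $\Z$ be countable sets of uncorrupted and corrupted inputs. Let $\cH\subseteq\{0,1\}^{\Z}$ have VC dimension $d\ge1$. A \emph{predictor} is a function $f:\Z\to[0,1]$, read as the probability of predicting $1$, and its loss on $(z,y)$ is $|f(z)-y|$. A \emph{mixture} is a finitely supported distribution $Q$ on $\cH$. It acts as the predictor $z\mapsto\E_{h\sim Q}h(z)$, which lies in $\conv(\cH)$.

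Examples are drawn from an unknown distribution $D$ on $\X\times\{0,1\}$. Each $x$ has a nonempty set $\rho(x)\subseteq\Z$ of at most $k$ corruptions. A \emph{policy} $P$ assigns to each $(x,y)$ a distribution $P(x,y)$ on $\rho(x)$. For a nonempty set $\Pi$ of policies, define
\[
\Risk(f,P)=\E_{(x,y)\sim D}\,\E_{z\sim P(x,y)}|f(z)-y|,\qquad
\Risk(f)=\sup_{P\in\Pi}\Risk(f,P),\qquad
v=\inf_{f\in\conv(\cH)}\Risk(f).
\]
An \emph{attack with slack $\alpha\ge0$} assigns to every predictor $f$ a policy $A_f\in\Pi$ such that
\begin{equation}\label{eq:attack}
\Risk(f,A_f)\ \ge\ \Risk(f)-\alpha .
\end{equation}
Slack $0$ means a best response. An \emph{instance} is a tuple $\theta=(D,\rho,\Pi,A)$. We add the subscript $\theta$ when several instances are present.

For each of $n$ independent examples $(x,y)\sim D$, the learner receives the \emph{record}
\[
\xi=\big(y,\ \rho(x),\ (A_f(x,y))_{f}\big).
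\]
It knows $\cH$ and the numerical parameters, and nothing else about the instance. It outputs a predictor $\hat f$, and its \emph{excess risk} is $\E\Risk(\hat f)-v$.

When $\Pi$ contains all policies, $\Risk(f)=\E\max_{z\in\rho(x)}|f(z)-y|$ and a best response can be read off from $\rho(x)$. This is the game of \cite{AKM}. Any attack procedure also defines an instance, with $\Pi=\{A_g\}_g$. Then \eqref{eq:attack} says that an attack transferred from another predictor never beats the direct attack by more than $\alpha$, which is a standard check in empirical evaluations \cite{ACW}.

Access to the attack cannot be replaced by knowledge of $\Pi$, even when $|\cH|=k=2$.

\begin{example}
Let $\X=\mathbb F^2$, where $\mathbb F$ is a finite field of even order. Let $\Z=\{z_0,z_1,z\}$ and $\cH=\{h_0,h_1\}$, with $h_b(z_y)=y$ and $h_b(z)=b$. Append the label $y$ to the input, and allow the corruptions $z_y$ and $z$. For a polynomial $r$ of degree at most $n$, let $b(r)$ be a balanced Boolean function of its coefficient of degree $n$. The policy $P_r$ plays $z$ if the input lies on the graph of $r$ and $y=b(r)$, and plays $z_y$ otherwise. Let $\Pi=\{P_r\}_r$, and let $D$ be uniform on the graph of a random $r$, with fair labels. Then $v\le n/|\mathbb F|$. But $n$ labeled examples are independent of $b(r)$, so a learner that sees only these has $\E\Risk(\hat f)\ge\frac12\E|\hat f(z)-b(r)|=\frac14$.
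\end{example}

\section{Definitions and Notation}

We write $\Ent$ for Shannon entropy and $I$ for mutual information, both in nats. All random variables inside these quantities are discrete. The function $\Risk$ is convex, takes values in $[0,1]$, and satisfies
\begin{equation}\label{eq:lip}
|\Risk(f)-\Risk(g)|\le\dist(f,g):=\E_{(x,y)\sim D}\max_{z\in\rho(x)}|f(z)-g(z)| .
\end{equation}
The \emph{loss class} $\{(z,y)\mapsto\I[h(z)\ne y]:h\in\cH\}$ has VC dimension $d$. We say that $\cH$ \emph{contains $N$ thresholds} if there are $z_0,\dots,z_N\in\Z$ and $h_1,\dots,h_N\in\cH$ with $h_t(z_i)=\I[i\ge t]$. The Littlestone dimension $\Ldim(\cH)$ is the optimal mistake bound for deterministic online learning of $\cH$.

By Sauer's lemma, $\cH$ has at most $(m+1)^d$ patterns on $m$ points. We also use the following results.

\begin{theorem}[Haussler \cite{Haussler}]\label{thm:haussler}
A class of $\{0,1\}$-valued functions of VC dimension at most $d$ has, for every probability measure $\mu$ and every $r\in(0,1]$, an $r$-cover in $L_1(\mu)$ consisting of at most $e(d+1)(2e/r)^d$ of its members.
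\end{theorem}

For $r=e^{-a}$ with $a\ge4$, the logarithm of this bound is at most $2da$.

\begin{theorem}[Shelah, Hodges; see \cite{ALMM}]\label{thm:hodges}
If $\Ldim(\cH)=\infty$, then $\cH$ contains $N$ thresholds for every $N$.
\end{theorem}

\begin{theorem}[Ben-David, P\'al and Shalev-Shwartz \cite{BPS}]\label{thm:online}
For $n\ge2$, there is a rule that chooses a predictor $f_t$ from $(z_i,y_i)_{i<t}$ so that, on every sequence,
\[
\sum_{t\le n}|f_t(z_t)-y_t|\le\min_{h\in\cH}\sum_{t\le n}|h(z_t)-y_t|+O\big(\sqrt{\Ldim(\cH)\,n\log n}\big).
\]
\end{theorem}

\section{The Learning Rule}

Let $\mathcal K$ be the closure of $\conv(\cH)$ under pointwise convergence. It equals $\conv(\cH)$ when $\Z$ is finite. Among all maps from $n$ records to $\mathcal K$, we use one that minimizes the worst-case excess risk. The next lemma reduces its analysis to a Bayesian problem.

\begin{lemma}\label{lem:minimax}
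Fix $n,k,\alpha$ and $b$. Suppose that for every finitely supported prior on instances, some map from $n$ records to $\mathcal K$ has average excess risk at most $b$. Then a single such map has excess risk at most $b$ on every instance.
\end{lemma}

\begin{proof}
The maps form a convex set, which is compact in the product topology. For an instance $\theta$ and a map $\cL$, put $F_\theta(\cL)=\E\Risk_\theta(\cL(\xi_1,\dots,\xi_n))-v_\theta$. This is convex in $\cL$. By \eqref{eq:lip}, $\Risk_\theta$ is continuous under pointwise convergence. Hence $F_\theta$ is continuous, being a uniformly convergent series of continuous functions.

For finitely many instances, the minimax theorem \cite{Sion} and the assumption give $\min_\cL\max_\theta F_\theta(\cL)\le b$. So the closed sets $\{F_\theta\le b\}$ have the finite intersection property, and they have a common point.
\end{proof}

\section{Generalization Bound for Classification}

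\begin{theorem}[Generalization bound against restricted adversaries]\label{thm:upper}
Let $\cH$ have VC dimension $d$, and let $k\ge1$, $\alpha\ge0$ and $0<\epsilon\le1/2$. There is an integer $L=O\big(\log\frac{d\ln(2k)}{\epsilon}\big)$ with the following property. For every $J\in\{1,\dots,L\}$, there is a learner that uses
\[
n=O\left(Je^{L/J}\cdot\frac{dL^2\log(L/\epsilon)}{\epsilon^2}\right)
\]
records and satisfies
\[
\E\Risk(\hat f)\le v+J\alpha+\epsilon
\]
on every instance with at most $k$ corruptions per input and slack $\alpha$. In particular, for $\alpha=0$, taking $J=L$ gives excess risk $\epsilon$ from $O\big(dL^3\log(L/\epsilon)/\epsilon^2\big)$ records.
\end{theorem}

Throughout this section, $\Theta$ is a random instance with finitely many values. Given $\Theta$, the records $\xi,\xi_1,\xi_2,\dots$ are drawn independently from $\Theta$. We prove three lemmas and then combine them.

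\subsection{Passing to a Finite Class}

For every finite $B\subseteq\Z$ and every pattern of $\cH$ on $B$, fix one hypothesis with that pattern. Given inputs $x_1,\dots,x_m$, a set $T\subseteq[m]$ and $h\in\cH$, let $h^T$ be the fixed hypothesis for the pattern of $h$ on $\bigcup_{i\in T}\rho(x_i)$. Put $\bar h=2^{-m}\sum_T h^T$. The following lemma adapts the binomial bagging argument of \cite{HS26}.

\begin{lemma}\label{lem:bag}
For every instance and every fixed $h\in\cH$, if the inputs are i.i.d., then
\[
\E\dist(\bar h,h)\le\frac{2d\log_2(m+2)}{m+1}.
\]
\end{lemma}

\begin{proof}
Fix $m+1$ inputs. Let $\bar h^{(i)}$ be built from all but the $i$th, and let $z_i\in\rho(x_i)$ maximize $|\bar h^{(i)}-h|$. For a uniformly random $T\subseteq[m+1]$, let $B_T=\{i:h^T(z_i)\ne h(z_i)\}$. This set is disjoint from $T$, so
\[
\sum_i|\bar h^{(i)}(z_i)-h(z_i)|=\sum_i\Pr[i\in B_T\mid i\notin T]=2\,\E|B_T| .
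\]
By Sauer's lemma, $B_T$ takes at most $(m+2)^d$ values. A value $B$ has probability at most $\Pr[T\cap B=\emptyset]=2^{-|B|}$. Hence $2^{\E|B_T|}\le\E\,2^{|B_T|}\le(m+2)^d$. The claim follows by exchangeability.
\end{proof}

\subsection{Informative Summaries of a Hypothesis}

Suppose that a random point is correlated with a random member of a VC class. We show that, at some resolution, the point reveals a definite fraction of the description of that member. For $0<\beta\le1$, put
\[
a_0=2\ln\frac{4e}{\beta^2}\ \ge 4,\qquad \gamma=\frac{\beta^2}{16\,d\,a_0}.
\]

\begin{lemma}\label{lem:summary}
Let $\cG$ be a class of $\{0,1\}$-valued functions with VC dimension at most $d$ and $\ln|\cG|\le2^{1/\beta}$. Let $(\omega,g)$ be a random pair with $g\in\cG$. Let $\omega'$ have the law of $\omega$ and be independent of $g$. If
\[
\E g(\omega')-\E g(\omega)\ge\beta,
\]
then there is a function $V$ of $g$ such that
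\[
I(\omega;V)\ge\max\{\gamma\Ent(V),\ \beta^2/8\}.
\]
\end{lemma}

\begin{proof}
Let $K=\lfloor1/\beta\rfloor$ and $a_j=2^ja_0$. For $0\le j<K$, take an $e^{-a_j}$-cover of $\cG$ under the law of $\omega$, as in Theorem~\ref{thm:haussler}, and let $V_j$ be its member nearest to $g$. Put $V_K=g$. Since $2da_K\ge8\cdot2^K\ge\ln|\cG|$, all $j\le K$ satisfy
\[
\Ent(V_j)\le2da_j,\qquad \Pr[V_j(\omega')\ne g(\omega')]\le e^{-a_j}.
\]
Let $p_j=\Pr[V_j(\omega)\ne V_{j+1}(\omega)]$. By telescoping,
\[
\beta\le\big(\E V_0(\omega')-\E V_0(\omega)\big)+e^{-a_0}+\sum_{j<K}p_j .
\]
As $e^{-a_0}\le\beta/4$, one of two cases holds.

\emph{Case 1: $\E V_0(\omega')-\E V_0(\omega)\ge\beta/4$.} Take $V=V_0$. The laws of $(\omega,V)$ and $(\omega',V)$ are at total variation distance at least $\beta/4$. Pinsker's inequality gives $I(\omega;V)\ge\beta^2/8$. Also $\gamma\Ent(V)\le2\gamma da_0=\beta^2/8$.

\emph{Case 2: some $j<K$ has $p_j\ge\beta/(2K)\ge\beta^2/2$.} Take $V=(V_j,V_{j+1})$, so $\Ent(V)\le6da_j$. The two functions disagree at $\omega$ with probability $p_j$, and at $\omega'$ with probability $q\le2e^{-a_j}$. By data processing,
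\[
I(\omega;V)\ge p_j\ln\frac{p_j}{q}+(1-p_j)\ln\frac{1-p_j}{1-q}
\ge p_j\ln\frac{p_j}{eq}
\ge p_j\Big(a_j-\ln\frac{4e}{\beta^2}\Big)
\ge\frac{\beta^2a_j}{4}.
\]
This is at least $\beta^2/8$, and $\gamma\Ent(V)\le6\beta^2a_j/64\le\beta^2a_j/4$.
\end{proof}

\subsection{Compressing a Mixture}

We now reveal such summaries one after another, and stop when the posterior mean withstands the attack. The same record is informative at every step. This reuse is valid because the predictors we attack are chosen without looking at the record.

\begin{lemma}[Compression]\label{lem:compress}
Let $\cH_0\subseteq\cH$ satisfy $\ln|\cH_0|\le2^{1/\beta}$, and suppose that every value of $\Theta$ has slack $\alpha$. Let $Q$ be a random mixture over $\cH_0$ that has finitely many values and is independent of $\xi$ given $\Theta$. Then there is a random mixture $Q'$ over $\cH_0$, with finitely many values and generated from $Q$ and fresh randomness, such that
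\[
\Ent(Q')\le\frac{I(\xi;Q)}{\gamma},\qquad
\E\Risk_\Theta(Q')\le\E\Risk_\Theta(Q)+\alpha+2\beta .
\]
\end{lemma}

\begin{proof}
Given $(\Theta,Q,\xi)$, draw $h_1,h_2,\dots$ independently from $Q$. We build transcripts $W_0,W_1,\dots$, where $W_0$ is empty and $W_t$ is a function of $h_1,\dots,h_t$. For a transcript $w$ that is reached with positive probability, define
\[
f_w=\E[Q\mid w],\qquad
\operatorname{adv}(w)=\E\big[\Risk_\Theta(f_w,A_{f_w})-\Risk_\Theta(Q,A_{f_w})\ \big|\ w\big].
\]
Here $A$ is the attack of the instance $\Theta$. Note that $f_w$ is a mixture over $\cH_0$.

\emph{The construction.} Suppose $W_{t-1}=w$. If $\operatorname{adv}(w)<\beta$, put $W_t=w$. Otherwise call step $t$ \emph{active}, and condition on $W_{t-1}=w$. Using the record $\xi$ and fresh randomness, draw $z\sim A_{f_w}(x,y)$. Let $\omega=(z,y)$, and let $g$ be the loss function of $h_t$.

The transcript is independent of $\xi$ given $\Theta$. So, given $(w,\Theta,Q)$, the record is still a fresh draw from $\Theta$, and $h_t\sim Q$ is independent of it. Since the loss is affine in the predictor,
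\[
\E[g(\omega)\mid w]=\E[\Risk_\Theta(Q,A_{f_w})\mid w],\qquad
\E[g(\omega')\mid w]=\E[\Risk_\Theta(f_w,A_{f_w})\mid w],
\]
where $\omega'$ is an independent copy of $\omega$ under the conditional law. Lemma~\ref{lem:summary} therefore gives a function $V$ of $h_t$, and we put $W_t=(w,V)$. By data processing,
\begin{equation}\label{eq:step}
I(\xi;W_t\mid W_{t-1}=w)\ge\max\{\gamma\Ent(W_t\mid W_{t-1}=w),\ \beta^2/8\}.
\end{equation}

\emph{Entropy.} At an inactive step, the conditional information and the conditional entropy both vanish. The variables $\xi\to Q\to W_T$ form a Markov chain. By the chain rule and \eqref{eq:step}, for every $T$,
\[
I(\xi;Q)\ge I(\xi;W_T)=\sum_{t\le T}I(\xi;W_t\mid W_{t-1})
\ge\max\Big\{\gamma\Ent(W_T),\ \frac{\beta^2T}{8}\Pr[\text{all $T$ steps are active}]\Big\}.
\]
Since $I(\xi;Q)$ is finite, we can fix $T$ so that the last probability is at most $\beta$. Put $Q'=f_{W_T}$. Then $\Ent(Q')\le\Ent(W_T)\le I(\xi;Q)/\gamma$.

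\emph{Risk.} If some step is inactive, then $\operatorname{adv}(W_T)<\beta$. In any case $\operatorname{adv}(W_T)\le1$, so $\E\operatorname{adv}(W_T)\le2\beta$. Using \eqref{eq:attack} and then $A_{Q'}\in\Pi$,
\begin{align*}
\E\Risk_\Theta(Q')&\le\alpha+\E\Risk_\Theta(Q',A_{Q'})
=\alpha+\E\operatorname{adv}(W_T)+\E\Risk_\Theta(Q,A_{Q'})\\
&\le\alpha+2\beta+\E\Risk_\Theta(Q).\qedhere
\end{align*}
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

Let $\eta=\epsilon/6$, and let $m$ be the least positive integer with $2d\log_2(m+2)/(m+1)\le\eta$. Set
\[
s=\Big\lceil\frac{\ln(2k)}{\eta^2}\Big\rceil,\quad
N_0=2^m(mk+1)^d,\quad
L=\Big\lceil\ln\frac{s\ln N_0}{\eta}\Big\rceil,\quad
\beta=\frac\eta L,\quad
M=\Big\lceil\frac{e^{L/J}}{\gamma}\Big\rceil .
\]
We use $n=m+JM$ records. Since $m=O((d/\epsilon)\log(d/\epsilon))$, both $L$ and $n$ have the stated order. Also $\ln N_0\le e^L\le2^{1/\beta}$. By Lemma~\ref{lem:minimax}, we may fix a finitely supported prior for $\Theta$.

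Let $S_j$ consist of the first $m+jM$ records. The class $\cH_0=\{h^T:h\in\cH,\ T\subseteq[m]\}$ is determined by $S_0$ and has at most $N_0$ members. We construct random mixtures $Q_0,\dots,Q_J$ over $\cH_0$ with the following properties.
\begin{enumerate}
\item[(i)] Given $S_j$, the mixture $Q_j$ has finitely many values. Given $\Theta$, the pair $(S_j,Q_j)$ is independent of the later records.
\item[(ii)] $\Ent(Q_j\mid S_j)\le e^{-jL/J}\,s\ln N_0$.
\item[(iii)] $\E\Risk_\Theta(Q_j)\le\E v_\Theta+3\eta+j(\alpha+2\beta)$.
\end{enumerate}
These mixtures may depend on $\Theta$. The learner only has to guess the last one.

\emph{The first mixture.} For each value of $\Theta$, choose a mixture $Q^*$ of risk at most $v_\Theta+\eta$. Draw $h_1,\dots,h_s$ from $Q^*$, independently of each other and of the records. The sub-Gaussian maximal inequality, applied to the at most $k$ points of each $\rho(x)$, gives
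\[
\E\dist\Big(\frac1s\sum_{i}h_i,\ Q^*\Big)\le\sqrt{\frac{\ln(2k)}{2s}}\le\eta .
\]
Put $Q_0=\frac1s\sum_i\bar h_i$. Then (iii) follows from Lemma~\ref{lem:bag} and \eqref{eq:lip}. Given $S_0$, the mixture $Q_0$ is determined by $s$ patterns of $\cH$ on at most $mk$ points. This gives (i) and (ii).

\emph{From $Q_j$ to $Q_{j+1}$.} Let $\xi'_1,\dots,\xi'_M$ be the next $M$ records. By the chain rule,
\[
\sum_{i\le M}I(\xi'_i;Q_j\mid S_j,\xi'_{<i})\le\Ent(Q_j\mid S_j).
\]
Fix an $i$ whose term is at most $\Ent(Q_j\mid S_j)/M$, and condition on a value of $(S_j,\xi'_{<i})$. By (i), under this conditioning $\xi'_i$ is a fresh record from $\Theta$ that is independent of $Q_j$ given $\Theta$. Apply Lemma~\ref{lem:compress} under each such conditional law, and call the result $Q_{j+1}$. Properties (i) and (iii) are preserved. Property (ii) follows from
\[
\Ent(Q_{j+1}\mid S_{j+1})\le\Ent(Q_{j+1}\mid S_j,\xi'_{<i})\le\frac{\Ent(Q_j\mid S_j)}{\gamma M}\le e^{-L/J}\Ent(Q_j\mid S_j).
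\]

\emph{The output.} By (ii) and the choice of $L$, we have $\Ent(Q_J\mid S_J)\le\eta$. Let $\hat f$ be the most likely value of $Q_J$ given $S_J$. Every distribution $\pi$ satisfies $1-\max\pi\le-\ln\max\pi\le\Ent(\pi)$, so $\Pr[\hat f\ne Q_J]\le\eta$. Since $2J\beta\le2\eta$,
\[
\E\Risk_\Theta(\hat f)\le\E v_\Theta+3\eta+J\alpha+2\eta+\eta=\E v_\Theta+J\alpha+\epsilon .
\]
Lemma~\ref{lem:minimax} completes the proof.\qed

\subsection{Multiclass Classification}

Let $\cH\subseteq[l]^{\Z}$. A predictor now maps each $z$ to a distribution on $[l]$, and its loss on $(z,y)$ is the probability of a label other than $y$.

\begin{theorem}
Theorem~\ref{thm:upper} holds for multiclass classification, with $d$ the graph dimension of $\cH$.
\end{theorem}

\begin{proof}
The loss class is $\{0,1\}$-valued and has VC dimension at most $d$ \cite{AKM}. Replace each predictor by its loss function on $\Z\times[l]$, and each $\rho(x)$ by $\rho(x)\times\{y\}$. The proofs above then apply without change.
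\end{proof}

\section{Lower Bounds}

\begin{theorem}[Lower bound for thresholds]\label{thm:lower}
Let $\Delta\ge1$, let $\cH$ contain $2^\Delta$ thresholds, and let $k=2^\Delta+1$. In each part below, there are fixed $\rho,\Pi,A$, with $k$ corruptions per input, and a finite family of distributions. The claim holds for every learner, possibly randomized, that knows all of these and sees the $n$ examples themselves.
\begin{enumerate}
\item[(a)] The attack has slack $0$ for every distribution in the family. If
\[
n\le n_0:=\frac{\ln(\Delta/6)}{\ln(4\lceil\log_2(4\Delta)\rceil)},
\]
then the excess risk is at least $1/24$ for one of them.
\item[(b)] Let $0<\alpha<1/2$ and $p=\alpha/(3\lceil\log_2(3/\alpha)\rceil)$. The attack has slack $\alpha$, and $v\le\alpha$, for every distribution in the family. If $\Delta p^n\ge4\ln(2/\alpha)$, then $\E\Risk(\hat f)\ge1/2-\alpha$ for one of them.
\end{enumerate}
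\end{theorem}

By part (b), for fixed $\alpha$ it takes $\Omega(\log\log k)$ examples to beat a fair coin by more than $\alpha$, even though the value of the game is at most $\alpha$.

\begin{corollary}\label{cor:sum}
Let $d\ge1$ and $0<\epsilon\le1/96$, and let $k$ exceed a universal constant. There is a class of VC dimension $d$ for which excess risk $\epsilon$, on all instances with at most $k$ corruptions and slack $0$, requires $\Omega\big(\frac{d\log\log k}{\epsilon\log\log\log k}\big)$ examples.
\end{corollary}

\begin{corollary}[Characterization]\label{cor:char}
The following are equivalent for $\cH\subseteq\{0,1\}^{\Z}$.
\begin{enumerate}
\item For every $\epsilon>0$, some learner with a fixed sample size has excess risk at most $\epsilon$ on all instances with slack $0$, whatever the value of $k$.
\item $\Ldim(\cH)<\infty$.
\end{enumerate}
\end{corollary}

\subsection{The Hard Distributions}

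Let $N=2^\Delta$ and $h_t(z_i)=\I[i\ge t]$. Consider the complete binary tree of dyadic subintervals of $(0,N]$. A node $u$ of depth $|u|$ is an interval $(l_u,r_u]$, and the leaf $t$ is $(t-1,t]$.

Let $\sigma$ assign to each internal node one of its two children. Following $\sigma$ from the root gives the \emph{true path}, which ends at a leaf $t_\sigma$. An input $x$ is a copy of the table $\sigma$ in which each entry is replaced by $\star$ independently with probability $p$. The label $y$ is an independent fair bit. This defines $D_\sigma$. Every input has $\rho(x)=\{z_0,\dots,z_N\}$. Appending $y$ to $x$ would make the labels deterministic, as in \cite{AKM}.

For a predictor $f$, define two nondecreasing envelopes and a score:
\[
f^+(i)=\max_{j\le i}f(z_j),\qquad f^-(i)=\min_{j\ge i}f(z_j),\qquad
\varphi_f(u)=f^+(l_u)-f^-(r_u).
\]
The hypothesis $h_{t_\sigma}$ has score $-1$ along the whole true path. With few examples, no learner comes close to this at the leaf.

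\begin{lemma}\label{lem:guess}
If $\sigma$ is uniformly random and $\hat f$ is computed from $n$ examples of $D_\sigma$, then $\E\varphi_{\hat f}(t_\sigma)\ge-\exp(-\Delta p^n/4)$.
\end{lemma}

\begin{proof}
Put $\mu_f(t)=f^+(t)-f^+(t-1)$. These numbers are nonnegative and sum to at most $1$. Since $f^-(t)\le f^+(t)$, we have $\varphi_f(t)\ge-\mu_f(t)$. Let $\pi$ be the posterior law of $t_\sigma$. Then
\[
\E\mu_{\hat f}(t_\sigma)\le\E\max_t\pi(t)\le\Big(\E\sum_t\pi(t)^2\Big)^{1/2}.
\]
An independent posterior draw $\sigma'$ is obtained by resampling the entries of $\sigma$ that are erased in all $n$ inputs. Each entry changes with probability $p^n/2$, independently of the others and of $\sigma$. So $\E\sum_t\pi(t)^2=\Pr[t_{\sigma'}=t_\sigma]=(1-p^n/2)^\Delta$.
\end{proof}

The attack must find the weak point of $f$ from a single erased table. It does so by using $f$ as a guide. Let $\osc(f)=\max_if(z_i)-\min_if(z_i)$, and give each node the weight
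\[
w_f(u)=f^+(r_u)-f^+(l_u)+f^-(r_u)-f^-(l_u).
\]
The weight of an internal node is the sum of its children's weights, and the root has weight at most $2\osc(f)$. By monotonicity of the envelopes,
\begin{equation}\label{eq:desc}
0\le\varphi_f(u')-\varphi_f(u)\le w_f(u)\qquad\text{for every descendant $u'$ of $u$.}
\end{equation}
Call the child of smaller weight \emph{light} (the left one in a tie), and the other child \emph{heavy}. Fix an integer $q\ge1$. The \emph{terminal} of a root-to-leaf path is its $q$th light node, or its leaf if it has fewer than $q$ light nodes. Each light step at least halves the weight, so
\begin{equation}\label{eq:term}
w_f(u)\le2^{1-q}\osc(f)\qquad\text{for every terminal $u$ that is not a leaf.}
\end{equation}
Write $u(f,\sigma)$ for the terminal of the true path.

\subsection{Proofs}

In both parts we define an attack and take $\Pi=\{A_f\}_f$. We begin with the simpler part.

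\begin{proof}[Proof of Theorem~\ref{thm:lower}(b)]
Let $q=\lceil\log_2(3/\alpha)\rceil$, so that $qp=\alpha/3$ and $2^{-q}\le\alpha/3$. On $(x,y)$, the attack $A_f$ walks down from the root. From a node $a$ it moves to $x(a)$, or to the heavy child if $x(a)=\star$. It stops at a terminal $u$. If $y=0$, it returns a maximizer of $f$ on $\{z_i:i\le l_u\}$. If $y=1$, it returns a minimizer of $f$ on $\{z_i:i\ge r_u\}$.

The walk leaves the true path only if an entry that points to a light child is erased. At most $q$ such entries matter, so $u=u(f,\sigma)$ with probability at least $1-\alpha/3$. Put $R(g)=(1+\varphi_g(t_\sigma))/2$. When $u=u(f,\sigma)$, the loss of any $g$, averaged over $y$, is at most $(1+\varphi_g(u))/2\le R(g)$. For $g=f$ it equals $(1+\varphi_f(u))/2$, which is at least $R(f)-2^{-q}$ by \eqref{eq:desc} and \eqref{eq:term}. Hence, for all $f$ and $g$,
\[
\Risk(g,A_f)\le R(g)+\alpha/3,\qquad \Risk(g,A_g)\ge R(g)-2\alpha/3 .
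\]
So the slack is $\alpha$, and $v\le R(h_{t_\sigma})+\alpha/3=\alpha/3$. For uniform $\sigma$, Lemma~\ref{lem:guess} gives $\E\Risk(\hat f)\ge\frac12-\frac\alpha4-\frac{2\alpha}3\ge\frac12-\alpha$.
\end{proof}

The slack above has two sources: the walk stops early, and it sometimes takes a wrong turn. We remove the first with a bonus for shallow nodes, and the second with an unbiased estimator.

\begin{proof}[Proof of Theorem~\ref{thm:lower}(a)]
Let $q=\lceil\log_2(4\Delta)\rceil$, $p=1/(4q)$ and $b(u)=\frac12(1-|u|/\Delta)$.

\emph{The objective.} Associate with each node $u$ the linear functionals
\[
\Gamma(g)=g(z_i)-g(z_{i'})+b(u)\big(g(z_j)-g(z_{j'})\big),\qquad i\le l_u,\quad i'\ge r_u,\quad 0\le j,j'\le N .
\]
Their maximum at $g$ is $\varphi_g(u)+b(u)\osc(g)$. Let $\Psi_\sigma(g)$ be the largest of these values over all nodes $u$ of the true path.

Below a terminal of $f$, the score $\varphi_f$ rises by at most $2^{1-q}\osc(f)\le\osc(f)/(2\Delta)$ in total, by \eqref{eq:desc} and \eqref{eq:term}. The bonus falls by $\osc(f)/(2\Delta)$ at every level. So $\Psi_\sigma(f)$ is attained at or above $u(f,\sigma)$.

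For each terminal $u$ of $f$, let $\Gamma_{f,u}$ maximize $\Gamma(f)$ among the functionals associated with $u$ and its ancestors. This choice does not depend on $\sigma$. For all $f$ and $g$,
\begin{equation}\label{eq:sub}
\Gamma_{f,u(f,\sigma)}(g)\le\Psi_\sigma(g),\qquad\text{with equality when $g=f$.}
\end{equation}

\emph{An unbiased estimator.} Fix $f$ and $x$. At an internal node $a$ with light child $a'$, give the light edge the coefficient $\I[x(a)=a']/(1-p)$. Give the heavy edge one minus this. Under $D_\sigma$, the mean coefficient of an edge is $1$ if $\sigma$ selects it, and $0$ otherwise. For a terminal $u$, let $c_u$ be the product of the coefficients from the root to $u$. Erasures are independent, so
\begin{equation}\label{eq:unb}
\E_x c_u=\I[u=u(f,\sigma)].
\end{equation}

We claim that $\sum_u|c_u|\le2$ for every $x$. Consider a node at or above a terminal, with $r$ light steps remaining. We show by induction from the terminals that the absolute products from this node down to the terminals sum to at most $(1-2p)^{-r}$. At a terminal the sum is $1$. Elsewhere, the heavy and light coefficients are $(1,0)$ or $\big(\frac{-p}{1-p},\frac1{1-p}\big)$. The first case is immediate. In the second,
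\[
\frac{p}{1-p}(1-2p)^{-r}+\frac1{1-p}(1-2p)^{-(r-1)}=(1-2p)^{-r}.
\]
At the root, the bound is $(1-2p)^{-q}\le1/(1-2pq)=2$.

\emph{The attack.} The functional $\frac13\sum_uc_u\Gamma_{f,u}$ is a combination of differences $g(z)-g(z')$. Its coefficients have total absolute value at most $\frac13\cdot2\cdot\frac32=1$. Reverse the pairs with negative coefficients, and put any remaining mass on the pair $(z_0,z_0)$. This gives a random pair $(\zeta_0,\zeta_1)$, whose law depends only on $f$ and $x$, such that
\[
\E[g(\zeta_0)-g(\zeta_1)]=\frac13\sum_uc_u\Gamma_{f,u}(g)\qquad\text{for all }g .
\]
Let $A_f(x,y)$ be the law of $\zeta_y$. Averaging over $y$ and $x$ and using \eqref{eq:unb},
\[
\Risk(g,A_f)=\tfrac12\E g(\zeta_0)+\tfrac12\big(1-\E g(\zeta_1)\big)=\tfrac12+\tfrac16\Gamma_{f,u(f,\sigma)}(g).
\]
By \eqref{eq:sub}, $\Risk(g)=\Risk(g,A_g)=\frac12+\frac16\Psi_\sigma(g)$. So the slack is $0$.

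\emph{The excess risk.} Evaluating at the root shows that $\Psi_\sigma(g)\ge-\osc(g)/2\ge-1/2$ for every $g$. Also $\Psi_\sigma(h_{t_\sigma})=-1/2$. Hence $v=5/12$, and no predictor has smaller risk. Evaluating at the leaf gives $\Psi_\sigma(\hat f)\ge\varphi_{\hat f}(t_\sigma)$. If $n\le n_0$, then $\Delta p^n\ge6$. For uniform $\sigma$, Lemma~\ref{lem:guess} now gives
\[
\E\Risk(\hat f)\ge\tfrac12-\tfrac16e^{-3/2}\ge\tfrac12-\tfrac1{24}=v+\tfrac1{24}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sum}]
Let $\Delta=\lfloor\log_2(k-1)\rfloor$. Take $d$ disjoint copies of the construction in part (a), with independent uniform $\sigma_1,\dots,\sigma_d$. A hypothesis chooses one threshold in each copy and vanishes on one extra point $z_*$. This class has VC dimension $d$.

With probability $\lambda=96\epsilon$, an example comes from a uniformly chosen copy. Otherwise it has label $0$ and the single corruption $z_*$. The attack acts separately on each copy, so it has slack $0$. Then $\Risk(f)-v$ is at least $\lambda$ times the average of the corresponding differences in the copies, each of which is nonnegative.

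Suppose $n\le dn_0/(2\lambda)$. By Markov's inequality, each copy receives at most $n_0$ examples with probability at least $1/2$. Given the assignment of examples to copies, the other examples are independent of its table. So the expected excess risk in such a copy is at least $1/24$. The total excess risk is therefore at least $\lambda/48=2\epsilon$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:char}]
If $\Ldim(\cH)=\infty$, then Theorem~\ref{thm:lower}(a) applies for every $\Delta$, by Theorem~\ref{thm:hodges}. Since $n_0\to\infty$, no fixed sample size achieves excess risk below $1/24$.

For the converse we use the standard online-to-batch argument. Run the rule of Theorem~\ref{thm:online}, feeding it $(z_t,y_t)$ with $z_t\sim A_{f_t}(x_t,y_t)$, and output $\hat f=\frac1n\sum_tf_t$. The $t$th example is independent of $f_t$. Hence $\E|f_t(z_t)-y_t|=\E\Risk(f_t)$, while $\E|Q(z_t)-y_t|\le\Risk(Q)$ for every fixed mixture $Q$. By the regret bound and convexity,
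\[
\E\Risk(\hat f)\le v+O\big(\sqrt{\Ldim(\cH)\log n/n}\big).\qedhere
\]
\end{proof}

\end{document}
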